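# On the bias–variance trade-off for the finite time survival probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the probability of survival up to time $t$ in the classical risk model from $n$ claim sizes, when the claim intensity $\lambda$ is known. Bias and variance are measured in the worst case over all claim size distributions, or over all smooth ones. For every $n$, $t$ and initial surplus we determine the trade-off between them, up to factors polynomial in $n+\lambda t$ in the bias and in one plus the variance. The lower bound holds for all estimators, and an explicit estimator based on Seal's formula attains it. When $\lambda t/n\to\kappa$, the trade-off on the exponential scale is an explicit curve, with transitions at $\kappa\approx0.627$ and $\kappa=1$. For zero initial surplus and $\kappa>1$, the least variance compatible with a bias $\beta\to0$, where $\log(1/\beta)=o(n)$, is $\beta^{-2(\kappa-1)+o(1)}$.

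**Keywords:** Finite time survival probability, Seal's formula, Fourier transform, Bias, Variance, Lower bound.

## 1 Introduction

Estimators of survival probabilities are usually assessed through separate bounds on their bias and variance. This paper determines how small the two can be at the same time.

The classical risk model describes the surplus by
$$U_t=u+ct-S_t,\qquad S_t=\sum_{j=1}^{N_t}X_j .$$
Here $u\ge0$, $c>0$, and $\{N_t\}$ is a Poisson process with known intensity $\lambda$. The claims $X_j$ are i.i.d. with unknown distribution $F$ and are independent of $\{N_t\}$. We observe $n$ claims and wish to estimate
$$\varphi(u,t)=\mathbb P(U_s\ge0\text{ for all }s\le t).$$

Frees (1986) and Croux and Veraverbeke (1990) estimated ruin probabilities by sample reuse and by series of U-statistics. Empirical plug-in estimators for a finite horizon were studied by Loisel et al. (2008) and, for $u=0$, by Qin and Pitts (2012). Zhang, Yang and Yang (2016) combined Seal's formula for $u=0$ with Fourier inversion and kernel smoothing. For a fixed horizon and a smooth density $f$, they obtained a variance of order $n^{-1}$ and a bias of order $n^{-2/3}$ or $n^{-1/2}$, according as $f(0)=0$ or $f(0)>0$. They also observed that their bias and variance bounds are minimized by different bandwidths. We ask whether there is a conflict between bias and variance that no estimator can avoid.

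The answer depends on $\lambda t/n$, which is roughly the ratio of the horizon to the length of the claims record. For fixed $t$ and $u=0$ there is no conflict: the bias can be lowered to $n^{O(1)}(\lambda t/2)^n/n!$ without changing the asymptotic variance, and in the worst case no further. A conflict appears once the limit of $\lambda t/n$ exceeds $\kappa_0\approx0.627$, and we compute its exact exponential size for every initial surplus.

That bias reduction can inflate the variance is known from Doss and Sethuraman (1989). Quantitative bounds in other models are given by Low (1995) and Derumigny and Schmidt-Hieber (2023). The closest results concern the prediction of unseen species beyond the length of a record; see Good and Toulmin (1956), Orlitsky et al. (2016), Polyanskiy and Wu (2019) and Eriksson (2026). The last two papers also use bounded analytic functions. In that problem each species has one unknown parameter, and the rate changes when the total horizon is twice the record. Here a whole distribution is unknown. Our main step is an extrapolation inequality (Lemma 2) whose consequence is that, up to polynomial factors, arbitrary claim distributions are no harder than two-point ones.

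Section 2 constructs the estimator. Section 3 states its properties and the matching lower bound. Section 4 evaluates the trade-off in some examples, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 The estimator

Put $a=\lambda t$ and $p_N=e^{-a}a^N/N!$. In this section and in the proofs we choose the units of time and money so that $t=c=1$.

Let $h_N(x_1,\dots,x_N)$ be the probability of survival when claims of sizes $x_1,\dots,x_N$ arrive at independent uniform times in $(0,1)$, with $h_0=1$. Then
$$\varphi(u,t)=\sum_{N\ge0}p_N\,\mathbb Eh_N(X_1,\dots,X_N).\tag{2.1}$$
Write $s=x_1+\dots+x_N$. For $u=0$, the ballot theorem (Takács (1967)) gives
$$h_N=(1-s)_+=\int_{-\infty}^\infty e^{\mathrm i\omega s}\,\frac{1-\cos\omega}{\pi\omega^2}\,d\omega,\tag{2.2}$$
so that (2.1) is Seal's formula. The weight in (2.2) is a probability density.

For general $u$ we use the conditional form of the second formula of Seal (1978). Put $\theta_G=\sum_{i\in G}x_i-u$. For $N\ge1$ we have $h_N=0$ if $s\ge1+u$, and otherwise
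$$h_N=1-(s-u)_+^N-(1+u-s)\sum_{\emptyset\ne G\subsetneq\{1,\dots,N\}}(\theta_G)_+^{|G|}(1-\theta_G)^{N-|G|-1}.\tag{2.3}$$
Indeed, a ruined path that ends above zero has a last upcrossing of zero. This occurs at time $\theta_G>0$, where $G$ is the set of claims that have arrived by then. The probability that exactly these claims precede $\theta_G$ is $\theta_G^{|G|}(1-\theta_G)^{N-|G|}$. By (2.2), the path then survives with probability $(1+u-s)/(1-\theta_G)$.

The terms of (2.1) with $N\le n$ have unbiased estimators. For $N>n$ we repeat observed claims and then correct for the repetition. Let
$$\mathcal M_{n,N}=\{\mathbf m\in\{0,1,\dots\}^n:m_1+\dots+m_n=N\}.$$
For $\mathbf m\in\mathcal M_{n,N}$, let $H_N(\mathbf m)$ be the value of $h_N$ at the list in which $X_i$ appears $m_i$ times. For $1\le j\le\min(n,N)$, let $\hat M_{N,j}$ be the average of $H_N$ over the $\binom nj\binom{N-1}{j-1}$ vectors with exactly $j$ nonzero entries.

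The expectation $M_{N,j}=\mathbb E\hat M_{N,j}$ does not depend on $n\ge j$, so it is defined for all $j\le N$. The quantity needed in (2.1) is $M_{N,N}$. We extrapolate in $j$ by means of
$$v_l(j)=\prod_{i=1}^{l-1}\frac{j-i}{j+i},\qquad l,j\ge1.$$
Thus $v_l(j)=j!(j-1)!/\{(j-l)!(j+l-1)!\}$ for $j\ge l$, and $v_l(j)=0$ for $j<l$. These are the eigenvectors of the block counting process of Kingman's coalescent (see Tavaré (1984)). Define $\hat\gamma_{N,l}$ by the triangular system
$$\hat M_{N,j}=\sum_{l=1}^j\hat\gamma_{N,l}\,v_l(j),\qquad 1\le j\le\min(n,N).\tag{2.4}$$
For $0\le k\le n$, the estimator is
$$\hat\varphi_{n,k}=p_0+\sum_{N=1}^np_N\hat M_{N,N}+\sum_{N>n}p_N\hat h_{N,k},\qquad \hat h_{N,k}=\sum_{l=1}^k\hat\gamma_{N,l}\,v_l(N).\tag{2.5}$$
For example, $\hat h_{N,2}=\hat M_{N,1}+3\frac{N-1}{N+1}(\hat M_{N,2}-\hat M_{N,1})$. The order $k$ is the tuning parameter. For $k=0$ we obtain a truncated series of U-statistics, which takes values in $[0,1]$.

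## 3 Assumptions and main results

Let $\mathcal F_0$ be the class of distributions having an infinitely differentiable density with compact support in $(0,\infty)$.

**Assumption F** The claim distribution ranges over a class $\mathcal F$ of distributions on $(0,\infty)$ that contains $\mathcal F_0$.

**Remark 1** One may take all claim distributions, or all densities satisfying conditions (F1)–(F3) of Zhang, Yang and Yang (2016). As in their theorems, the net profit condition is not imposed.

An estimator may be randomized and may depend on $u,c,\lambda,t$. Its *maximal bias* and *maximal variance* are the suprema over $\mathcal F$ of its absolute bias and of its variance. Let $\beta_n^*$ be the infimum of the maximal bias. Let $V_n(\beta)$ be the infimum of the maximal variance among estimators with maximal bias at most $\beta$. Put
$$\Lambda=2+n+a,\qquad\rho_k=e^{-a}I_k(a),\qquad\sigma_k=\frac{n!}{\sqrt{(n-k)!\,(n+k)!}},$$
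where $I_k$ is the modified Bessel function. The letter $C$ denotes an absolute constant whose value may change from line to line.

**Proposition 1** *For every claim distribution, every $u\ge0$ and $0\le k\le n$,*
$$|\mathrm{Bias}(\hat\varphi_{n,k})|\le\Lambda^C\rho_{k+1}.$$

**Proposition 2** *For every sample, every $u\ge0$ and $1\le k\le n$,*
$$|\hat\varphi_{n,k}-\hat\varphi_{n,0}|\le\Lambda^C\rho_k/\sigma_k .$$
*In particular, $\sqrt{\mathrm{Var}(\hat\varphi_{n,k})}\le\frac12+\Lambda^C\rho_k/\sigma_k$.*

The same two sequences govern the lower bound.

**Theorem 1** *Suppose that Assumption F holds, and let $u\ge0$. Every estimator with maximal bias $\beta$ and maximal variance $V$ satisfies $\beta\ge\Lambda^{-C}\rho_{n+1}$ and*
$$\beta+\sigma_k\sqrt{1+V}\ge\Lambda^{-C}\rho_k,\qquad k=1,\dots,n.$$

Since $\rho_{k+1}\le\rho_k$, these results give $\Lambda^{-C}\rho_{n+1}\le\beta_n^*\le\Lambda^C\rho_{n+1}$ and, for $1\le k\le n$,
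$$\Lambda^{-C}\{1+V_n(\Lambda^C\rho_k)\}\le1+\frac{\rho_k^2}{\sigma_k^2}\le\Lambda^C\{1+V_n(\Lambda^{-C}\rho_k)\}.\tag{3.1}$$

In the next two theorems $n\to\infty$, and the parameters of the risk model may depend on $n$. For $\kappa>0$ and $0\le r\le1$, define
$$A(r)=\int_0^r\operatorname{artanh}x\,dx,\qquad B_\kappa(r)=\int_0^r\operatorname{arsinh}(x/\kappa)\,dx .$$

**Theorem 2** *Suppose that Assumption F holds, $u\ge0$, and $\lambda t/n\to\kappa\in(0,\infty)$. Then $n^{-1}\log\beta_n^*\to-B_\kappa(1)$. If $n^{-1}\log\beta_n\to-B_\kappa(r)$ with $0<r<1$, then*
$$\frac1n\log\{1+V_n(\beta_n)\}\to2\,\{A(r)-B_\kappa(r)\}_+ .$$

**Remark 2** For $0<r<1$, the derivative of $A-B_\kappa$ has the sign of $r^2+\kappa^2-1$. Also $A(1)=\log2$, and $B_\kappa(1)$ decreases in $\kappa$. Let $\kappa_0\approx0.627$ solve
$$\operatorname{arsinh}(1/\kappa)+\kappa-\sqrt{1+\kappa^2}=\log2 .$$
Theorem 2 and the two propositions give three regimes.

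1. If $\kappa<\kappa_0$, then $\hat\varphi_{n,n}$ has the least maximal bias up to a power of $n$, and its variance is at most $\frac14+o(1)$.
2. If $\kappa_0<\kappa<1$, then $A-B_\kappa$ has one zero $r_0$ in $(0,1)$. The bias $e^{-nB_\kappa(r)}$ can be attained with bounded variance for $r<r_0$, but it requires exponentially large variance for $r_0<r<1$.
3. If $\kappa\ge1$, every exponentially small maximal bias requires an exponentially large maximal variance.

For zero initial surplus we can also treat a bias that tends to zero arbitrarily slowly.

**Theorem 3** *Suppose that Assumption F holds, $u=0$, and $\lambda t/n\to\kappa\in(1,\infty)$. If $\beta_n\to0$ and $\log(1/\beta_n)=o(n)$, then*
$$V_n(\beta_n)=\beta_n^{-2(\kappa-1)+o(1)} .$$
*The same holds for every $u\ge0$ if, in addition, $\log(1/\beta_n)/\log n\to\infty$.*

Finally we return to a fixed horizon.

**Corollary 1** *Let $u=0$ and let $\lambda,c,t$ be fixed. Under Assumption F, both $\beta_n^*$ and the maximal bias of $\hat\varphi_{n,n}$ equal $n^{O(1)}(\lambda t/2)^n/n!$. For every claim distribution,*
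$$n\,\mathrm{Var}(\hat\varphi_{n,n})\to\varsigma^2,\qquad\sqrt n\,\{\hat\varphi_{n,n}-\varphi(0,t)\}\xrightarrow{\mathcal D}N(0,\varsigma^2),$$
*where $\varsigma^2=(\lambda/c)^2\,\mathrm{Var}\big(\mathbb E[(ct-S_t-X)_+\mid X]\big)$ and $X\sim F$ is independent of $S_t$.*

**Remark 3** The constant $\varsigma^2$ is the one in Proposition 2 of Zhang, Yang and Yang (2016). Hence neither the smoothing bias nor the term $(nh)^{-1}$ in their bias bound, where $h$ is the bandwidth, is intrinsic to the problem.

## 4 Numerical examples

The table evaluates the exponents in Theorem 2. A pair $(b,v)$ means that a maximal bias $e^{-nb+o(n)}$ corresponds to $1+V_n=e^{nv+o(n)}$.

| $\kappa$ | $r=1/2$ | $r\uparrow1$ |
|---|---|---|
| 0.5 | (0.234, 0) | (0.826, 0) |
| 0.8 | (0.152, 0) | (0.567, 0.252) |
| 1 | (0.123, 0.016) | (0.467, 0.452) |
| 2 | (0.062, 0.137) | (0.245, 0.896) |

**Example 1.** Let $\kappa=1/2$. The truncated series $\hat\varphi_{n,0}$ has maximal bias $\sum_{N>n}p_N$, with exponent $\log2-\frac12\approx0.193$. An exponentially small correction raises this exponent to the optimal value, about $0.826$.

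**Example 2.** Let $\kappa=2$ and $u=0$. By Theorem 3, a maximal bias $n^{-2/3}$ is still attainable, but the least maximal variance is then $n^{4/3+o(1)}$. No estimator with values in $[0,1]$ has maximal bias tending to zero.

## 5 Concluding remarks

We have determined the worst-case trade-off between bias and variance up to the polynomial factors in (3.1). To this accuracy it depends only on $n$ and $\lambda t$, and not on the initial surplus or the premium rate. We have not tried to find the best powers of $\Lambda$.

The lower bound uses smooth approximations to two-point distributions. Their derivatives are not uniformly bounded, and some of them may violate the net profit condition. Imposing either restriction may change the trade-off. We also do not know whether the additional condition for $u>0$ in Theorem 3 can be dropped.

## References

[1] Bargmann, V., 1947. Irreducible unitary representations of the Lorentz group. *Annals of Mathematics* 48, 568–640.

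[2] Croux, K., Veraverbeke, N., 1990. Nonparametric estimators for the probability of ruin. *Insurance: Mathematics and Economics* 9, 127–130.

[3] Derumigny, A., Schmidt-Hieber, J., 2023. On lower bounds for the bias-variance trade-off. *Annals of Statistics* 51, 1510–1533.

[4] Diaconis, P., Khare, K., Saloff-Coste, L., 2008. Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23, 151–178.

[5] Doss, H., Sethuraman, J., 1989. The price of bias reduction when there is no unbiased estimate. *Annals of Statistics* 17, 440–442.

[6] Eriksson, E., 2026. The unseen species problem revisited. arXiv:2602.08769.

[7] Frees, E.W., 1986. Nonparametric estimation of the probability of ruin. *ASTIN Bulletin* 16, S81–S90.

[8] Good, I.J., Toulmin, G.H., 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

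[9] Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

[10] Loisel, S., Mazza, C., Rullière, D., 2008. Robustness analysis and convergence of empirical finite-time ruin probabilities and estimation risk solvency margin. *Insurance: Mathematics and Economics* 42, 746–762.

[11] Low, M.G., 1995. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics* 23, 824–835.

[12] Muroga, S., Toda, I., Takasu, S., 1961. Theory of majority decision elements. *Journal of the Franklin Institute* 271, 376–418.

[13] Orlitsky, A., Suresh, A.T., Wu, Y., 2016. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 13283–13288.

[14] Polyanskiy, Y., Wu, Y., 2019. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

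[15] Qin, L., Pitts, S.M., 2012. Nonparametric estimation of the finite-time survival probability with zero initial capital in the classical risk model. *Methodology and Computing in Applied Probability* 14, 919–936.

[16] Seal, H., 1978. *Survival Probabilities: The Goal of Risk Theory*. Wiley, Chichester.

[17] Takács, L., 1967. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, New York.

[18] Tavaré, S., 1984. Line-of-descent and genealogical processes, and their applications in population genetics models. *Theoretical Population Biology* 26, 119–164.

[19] Zhang, Z., Yang, H., Yang, H., 2016. On a nonparametric estimator for the finite time survival probability with zero initial surplus. *Acta Mathematicae Applicatae Sinica* 32, 739–754.

## Appendix

### A Proofs of the results in Section 3

In the first three lemmas $n,N\ge1$ are arbitrary and $d=\min(n,N)$. For $M\in\mathbb C^d$ put
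$$Q_M(y)=\sum_{j=1}^d\binom nj\binom{N-1}{j-1}M_j(-y)^j,\qquad w(y)=y^{-2}(1+y)^{-n-N}.$$
The first lemma is a form of the orthogonality relations for the discrete series of $SU(1,1)$ (Bargmann (1947)). We verify it directly.

**Lemma 1** *If $M_j=\sum_{l\le j}\gamma_lv_l(j)$ for $1\le j\le d$, then*
$$\int_0^\infty|Q_M(y)|^2w(y)\,dy=\frac nN\sum_{l=1}^d\frac{v_l(n)v_l(N)}{2l-1}\,|\gamma_l|^2 .$$

**Proof.** The integral converges because $Q_M(0)=0$ and $2d\le n+N$. Consider the operator
$$\mathcal LQ=w^{-1}\big((1+y)^{1-n-N}Q'\big)'+nNyQ .$$
We have $\mathcal Ly^j=j(j-1)y^j+(n-j)(N-j)y^{j+1}$. Comparing coefficients gives $\mathcal LQ_M=Q_{\widetilde M}$, where $\widetilde M_1=0$ and $\widetilde M_j=j(j-1)(M_j-M_{j-1})$ for $j\ge2$. Since
$$j(j-1)\{v_l(j)-v_l(j-1)\}=l(l-1)v_l(j),$$
the polynomial $Q_l:=Q_{v_l}$ is an eigenfunction with eigenvalue $l(l-1)$.

The function $(Q_k\mathcal LQ_l-Q_l\mathcal LQ_k)w$ is the derivative of $(1+y)^{1-n-N}(Q_kQ_l'-Q_lQ_k')$. The latter vanishes at zero. It also vanishes at infinity, because the Wronskian has degree at most $2d-2$. Hence the $Q_l$ are orthogonal.

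To find their norms, write
$$Q_l(y)=\frac{n!\,(N-1)!}{(n-l)!\,(N-l)!\,(2l-1)!}\,(-y)^l\,{}_2F_1(l-n,l-N;2l;-y).\tag{A.1}$$
The integral $\mathcal I=\int_0^\infty y^{2l}\,{}_2F_1(l-n,l-N;2l;-y)^2\,w(y)\,dy$ is symmetric in $n$ and $N$, so we may assume $n\le N$ in computing it. Pfaff's transformation with $\xi=y/(1+y)$ gives
$$\mathcal I=\int_0^1\xi^{2l-2}(1-\xi)^{N-n}R(\xi)^2\,d\xi,\qquad R(\xi)={}_2F_1(l-n,N+l;2l;\xi).$$
Here $R$ is the Jacobi polynomial of degree $n-l$ for the weight $\xi^{2l-1}(1-\xi)^{N-n}$, and $R(0)=1$. It is orthogonal to $(R-1)/\xi$, so $R^2$ may be replaced by $R$. Termwise integration and the Pfaff–Saalschütz sum then give
$$\mathcal I=\frac{(2l-1)!\,(2l-2)!\,(n-l)!\,(N-l)!}{(n+l-1)!\,(N+l-1)!}.$$
Multiplying by the square of the constant in (A.1) completes the proof. ■

For a function $H$ on $\mathcal M_{n,N}$, let $M_j(H)$ be its average over the vectors with $j$ nonzero entries, and define $\gamma_l(H)$ as in (2.4). Let $\|H\|_*$ be the infimum of the total variations of the complex measures $\mu$ on $\{\mathbf z\in\mathbb C^n:\max_i|z_i|\le1\}$ for which
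$$H(\mathbf m)=\int\mathbf z^{\mathbf m}\mu(d\mathbf z),\qquad\mathbf z^{\mathbf m}=z_1^{m_1}\cdots z_n^{m_n}.$$
This norm is submultiplicative.

**Lemma 2** *For $1\le l\le d$,*
$$|\gamma_l(H)|\le\frac{2N\,\|H\|_*}{\sqrt{v_l(n)v_l(N)}}.$$

**Proof.** By linearity it suffices to prove the bound, with $1$ in place of $\|H\|_*$, for $H(\mathbf m)=\mathbf z^{\mathbf m}$. Fix $y>0$, put $r=(1+y)^{-1/2}$, and consider
$$\Phi(\zeta)=\prod_{i=1}^n\frac{r-\zeta z_i}{1-r\zeta z_i}=r^n\prod_{i=1}^n\Big(1-y\sum_{m\ge1}(r\zeta z_i)^m\Big).$$
This function is analytic and bounded by one in the unit disc. Its Taylor coefficients satisfy $\Phi_0=r^n$ and $\Phi_N=r^{n+N}Q_{M(H)}(y)$.

We use F. Wiener's inequality $|\Phi_N|\le1-|\Phi_0|^2$. It follows by averaging $\Phi$ over rotations by the $N$th roots of unity and applying the Schwarz–Pick lemma to the resulting function of $\zeta^N$. Thus
$$(1+y)^{-(n+N)/2}|Q_{M(H)}(y)|\le1-(1+y)^{-n}\le\min(1,ny).$$
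The integral in Lemma 1 is therefore at most $\int_0^\infty\min(1,ny)^2y^{-2}dy=2n$. Hence $|\gamma_l|^2v_l(n)v_l(N)\le2N(2l-1)\le4N^2$. ■

**Lemma 3** *For every sample and every $u\ge0$, $\|H_N\|_*\le(n+N)^C$.*

**Proof.** For $u=0$, formula (2.2) gives $\|H_N\|_*\le1$, even if some observations are zero. For $u>0$ we proceed in three steps. Write $\mathbf x$ for the sample.

First consider the indicator of $\{\mathbf m\cdot\mathbf x\le b\}$ on the box $\{0,\dots,N\}^n$. We replace $\mathbf x$ by integer weights, following Muroga et al. (1961). Impose on $(\mathbf q,q_0)$ the constraint $\mathbf m\cdot\mathbf q-q_0\le0$ where the indicator is one, and $\mathbf m\cdot\mathbf q-q_0\ge1$ where it is zero. A large multiple of $(\mathbf x,b)$ is feasible, and the system has rank $n+1$, so it has a vertex. By Cramer's rule there is an integer solution with entries bounded by $(n+1)!N^{n+1}$.

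For this solution $|\mathbf m\cdot\mathbf q-q_0|\le K:=(nN+1)(n+1)!N^{n+1}$ on the box, and the indicator equals
$$\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\omega(\mathbf m\cdot\mathbf q-q_0)}\sum_{j=0}^Ke^{\mathrm ij\omega}\,d\omega .$$
The Dirichlet kernel has $L^1$ norm $O(\log K)$, which is at most $(n+N)^C$. Now let $g$ be any function of bounded variation. Summation by parts over the finitely many values of $\mathbf m\cdot\mathbf x$ gives
$$g(\mathbf m\cdot\mathbf x)=\int\mathbf z^{\mathbf m}\mu_g(d\mathbf z)\ \text{ on the box},\qquad\|\mu_g\|\le(n+N)^C\{\sup|g|+\mathrm{TV}(g)\}.\tag{A.2}$$

Second, let $1\le l<N$. For $\mathbf m\in\mathcal M_{n,N}$, let $\mathcal A_lg(\mathbf m)$ be the average of $g$ over the sums of the $\binom Nl$ sublists of length $l$ of the list determined by $\mathbf m$. Let $\mathbf m'$ denote the multiplicity vector of such a sublist, and put $p=l/N$. The average of $\mathbf z^{\mathbf m'}$ is
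$$\Big\{\binom Nlp^l(1-p)^{N-l}\Big\}^{-1}\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm il\omega}\prod_{i=1}^n(1-p+pe^{\mathrm i\omega}z_i)^{m_i}\,d\omega .$$
The quantity in braces is a binomial probability at its mode, so it is at least $1/(N+1)$. Each base in the product has modulus at most one. Applying (A.2) to $\mathbf m'$ therefore gives $\|\mathcal A_lg\|_*\le(N+1)\|\mu_g\|$.

Third, (2.3) can be written as
$$H_N(\mathbf m)=g_0(\mathbf m\cdot\mathbf x)-g_*(\mathbf m\cdot\mathbf x)\sum_{l=1}^{N-1}\mathcal A_lg_l(\mathbf m),$$
where $g_0(s)=\{1-(s-u)_+^N\}_+$, $g_*(s)=\min\{1,(1+u-s)_+\}$ and
$$g_l(u+\theta)=\binom Nl\theta^l(1-\theta)^{N-l-1}\,\mathbf 1_{(0<\theta<1)}.$$
Each of these functions is monotone or unimodal and takes values in $[0,N]$. The first two steps and submultiplicativity complete the proof. ■

Put $J=\lceil3\Lambda\rceil$. We shall use the fact that $\rho_l$ is the probability that the difference of two independent Poisson variables with mean $a/2$ equals $l$. In particular,
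$$\rho_l=\sum_{N=l,\,l+2,\dots}p_N\,2^{-N}\binom N{(N+l)/2}.\tag{A.3}$$

**Lemma 4** *Let $1\le l\le n+1$. Then*
$$\sum_{N>J}p_N2^{N-J}\le\rho_l/2 .\tag{A.4}$$
*Moreover, for every $b\ge0$ there is a constant $C_b$ such that $\sum_{N\ge l}p_NN^b\sqrt{v_l(N)}\le\Lambda^{C_b}\rho_l$.*

**Proof.** The first term of (A.3) gives $\rho_l\ge2^{-l}p_l$. Hence
$$\sum_{N\ge l}p_N2^N\le2^lp_le^{2a}\le4^le^{2a}\rho_l\le2^{J-1}\rho_l,$$
which proves (A.4).

If $N-l\ge0$ is even, apply the inequality $(2i)!\ge4^i(i!)^2/(2i+1)$ with $i=(N\pm l)/2$. This gives
$$v_l(N)\le\frac{2(N!)^2}{(N-l)!\,(N+l)!}\le2(N+1)^2\Big\{2^{-N}\binom N{(N+l)/2}\Big\}^2 .$$
If $N-l$ is positive and odd, then $v_l(N)\le Nv_l(N-1)$, so $p_N\sqrt{v_l(N)}\le a\,p_{N-1}\sqrt{v_l(N-1)}$. By (A.3), the terms with $N\le J$ contribute at most $\sqrt2(1+a)(J+1)J^b\rho_l$.

For $N>J$ we have $v_l(N)\le1$, and $N^b\le J^b(1+N-J)^b$ is at most a constant multiple of $J^b2^{N-J}$. These terms are thus controlled by (A.4). ■

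**Proof of Propositions 1 and 2.** Let $N>n$. Lemmas 2 and 3 give
$$|\hat\gamma_{N,l}|\le N^C\{v_l(n)v_l(N)\}^{-1/2},\qquad l\le n.$$
Since $v_l(N)/v_l(n)$ increases with $l$, it follows that
$$|\hat h_{N,k}|\le N^C\sqrt{v_k(N)/v_k(n)},\qquad 1\le k\le n.\tag{A.5}$$
As $v_k(n)\ge\sigma_k^2$, Lemma 4 proves Proposition 2. It also shows that (2.5) converges absolutely and uniformly.

For $l\le N$, define $\gamma_{N,l}$ by (2.4) with $M_{N,j}$ in place of $\hat M_{N,j}$. The system is triangular and does not involve $n$, so $\gamma_{N,l}=\mathbb E\hat\gamma_{N,l}$ for a sample of any size at least $l$. Apply Lemmas 2 and 3 to an auxiliary sample of size $2N^2$. Since $v_l(2N^2)\ge1-l^2/(2N^2)\ge\frac12$, we obtain $|\gamma_{N,l}|\le N^Cv_l(N)^{-1/2}$ for all $l\le N$. As $v_l(N)$ decreases with $l$,
$$|\mathbb E\hat h_{N,k}-M_{N,N}|=\Big|\sum_{l=k+1}^N\gamma_{N,l}\,v_l(N)\Big|\le N^C\sqrt{v_{k+1}(N)} .\tag{A.6}$$
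Multiplying by $p_N$, summing over $N>n$ and using Lemma 4 proves Proposition 1. □

For the lower bound, put $\chi_0=1$ and $\chi_j(x)=h_j(x,\dots,x)$. The next lemma shows that these functions cannot nearly cancel.

**Lemma 5** *Let $u\ge0$, and suppose that $\Gamma(x)=\sum_{j\ge0}d_j\chi_j(x)$ satisfies $|\Gamma(x)|\le D$ for all $x>0$. Then $d^*:=\max_{j\le J}|d_j|\le J^CD$.*

**Proof.** For $j\ge1$, $\chi_j(x)=0$ when $x\ge x_j:=(1+u)/j$. In particular the sum is finite for each $x$, and $|d_0|\le D$.

With $j$ claims of size $x<x_j$, survival means that the $i$th arrival time is at least $ix-u$ for every $i$. Since $ix-u\le i(jx-u)_+/j$, formula (2.2) gives
$$\chi_j(x)\ge\min(1,\,1+u-jx).\tag{A.7}$$

Let $0<\eta\le J^{-3}$. The intervals $\mathcal J_j=[x_j-\eta,x_j+\eta]$, $1\le j\le J+1$, are disjoint, so at most one of them contains $u$. Suppose that $j\le J$ and $u\notin\mathcal J_j$. On $\mathcal J_j$ we have $\chi_i=0$ for $i>j$. For $1\le i<j$, formula (2.3) gives
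$$\chi_i(x)=1-(ix-u)_+^i-(1+u-ix)\sum_{l=1}^{i-1}\binom il(lx-u)_+^l(1+u-lx)^{i-l-1}.$$
The only possible corner is at $x=u$, so $\chi_i$ is continuously differentiable on $\mathcal J_j$. Wherever the $l$th term is nonzero, both $lx-u$ and $1+u-ix$ lie in $(0,1)$. The polynomials $\binom il\theta^l(1-\theta)^{i-l-1}$ have degree less than $J$ and are bounded by $J$ on $[0,1]$. By Markov's inequality for polynomials, $\chi_i'$ is therefore Lipschitz on $\mathcal J_j$ with constant $J^C$.

Take the second difference of $\Gamma$ at $x_j$ with step $\eta$. By (A.7), the coefficient of $d_j$ is $\chi_j(x_j-\eta)\ge\eta$. Hence
$$\eta|d_j|\le4D+J^C\eta^2d^* .$$
If instead $u\in\mathcal J_j$, we evaluate $\Gamma$ at $x_{j+1}$. By (A.7), $\chi_j(x_{j+1})\ge1/(J+1)$, so
$$|d_j|\le(J+1)\Big(D+\sum_{i<j}|d_i|\Big),$$
and the preceding bounds apply to every $d_i$ on the right.

Altogether $d^*\le J^{C_1}(D/\eta+\eta d^*)$ for an absolute constant $C_1\ge3$. Choosing $\eta=J^{-C_1}/2$ completes the proof. ■

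**Proof of Theorem 1.** We may assume $\beta\le\frac12$. Let $T$ be the estimator, and fix $1\le k\le n+1$ and $x>0$.

Let $\Theta$ be uniform on $(0,\pi)$, so that $P=\sin^2(\Theta/2)$ has the Beta$(\frac12,\frac12)$ distribution. Given $P$, let $Z_1,\dots,Z_n$ be i.i.d. Bernoulli$(P)$, and put $Y=\sum_iZ_i$. Take the claims to be $X_i=xZ_i+\delta\xi_i$, where $\delta>0$ and the $\xi_i$ are independent draws from a fixed member of $\mathcal F_0$. Given $P$, the claim distribution belongs to $\mathcal F_0$. Denote its survival probability by $\varphi_\delta(P)$.

We recall the beta–binomial calculation of Diaconis et al. (2008). The operator $g\mapsto\mathbb E[\mathbb E\{g(P)\mid Y\}\mid P]$ is self-adjoint. Since
$$\mathbb E(P^j\mid Y)=\prod_{i=0}^{j-1}\frac{Y+\frac12+i}{n+1+i},$$
it maps $P^j$ to $\sigma_j^2P^j$ plus terms of lower degree, for $j\le n$. The orthogonal polynomial of degree $k$ in $P$ is $\cos k\Theta$. For $k\le n$ it is therefore an eigenfunction with eigenvalue $\sigma_k^2$, and
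$$\mathbb E\big[\{\mathbb E(\cos k\Theta\mid Y)\}^2\big]\le\sigma_k^2 .$$

Given $Y$, the estimator is independent of $\Theta$. Also $\mathbb E\cos k\Theta=0$ and $\mathbb E(T-\frac12)^2\le1+V$. The Cauchy–Schwarz inequality gives
$$|\mathbb E(T\cos k\Theta)|\le\sigma_k\sqrt{1+V},\qquad k\le n.$$
For $k=n+1$ this expectation is zero, since $\mathbb E(T\mid P)$ is a polynomial of degree at most $n$. Consequently $|\mathbb E\{\varphi_\delta(P)\cos k\Theta\}|\le D$, where $D=\beta+\sigma_k\sqrt{1+V}$ for $k\le n$ and $D=\beta$ for $k=n+1$.

Let $\delta\to0$. Because the arrival times have continuous distributions, $\varphi_\delta(P)$ converges boundedly to $\sum_je^{-aP}(aP)^j\chi_j(x)/j!$. Since $x$ was arbitrary, Lemma 5 applies with
$$d_j=\mathbb E\Big\{e^{-aP}\frac{(aP)^j}{j!}\cos k\Theta\Big\}.$$
These coefficients satisfy
$$\sum_{j\ge0}(-1)^jd_j=\frac1\pi\int_0^\pi e^{a(\cos\theta-1)}\cos k\theta\,d\theta=\rho_k .$$
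By (A.4), $\sum_{j>J}|d_j|\le\sum_{N>J}p_N\le\rho_k/2$. Hence $\rho_k/2\le(J+1)J^CD$, as required. □

**Proof of Theorem 2.** We first show that
$$\log\sigma_k=-nA(k/n)+O(\log\Lambda),\qquad\log\rho_k=-\int_0^k\operatorname{arsinh}(x/a)\,dx+O(\log\Lambda),\tag{A.8}$$
uniformly for $k\le n$ and $k\le n+1$, respectively. The first relation follows from Stirling's formula.

For the second, choose $\vartheta$ with $a\sinh\vartheta=k$ and put $\nu=ae^{-\vartheta}/2$. Exponential tilting gives
$$\rho_k=e^{-k\vartheta+a(\cosh\vartheta-1)}\,\mathbb P(Y_+-Y_-=k),$$
where $Y_+$ and $Y_-$ are independent Poisson variables with means $\nu+k$ and $\nu$. The exponent is minus the integral in (A.8). The event $Y_+-Y_-=k$ occurs when both variables equal their modes $\lfloor\nu\rfloor+k$ and $\lfloor\nu\rfloor$, so its probability lies between $\Lambda^{-C}$ and $1$. This proves (A.8).

The claim about $\beta_n^*$ follows by taking $k=n+1$. Next let $k=\lceil r'n\rceil$. If $0<r'<r$, then $\beta_n\le\Lambda^{-C}\rho_k$ for large $n$. If $r<r'<1$, then $\beta_n\ge\Lambda^C\rho_k$ for large $n$. Apply the two sides of (3.1) together with (A.8), and let $r'\to r$. □

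**Proof of Theorem 3.** Put $L=\log(1/\beta_n)$ and fix a small $\epsilon>0$.

Suppose first that $L/\log n\to\infty$, with any $u\ge0$. For $k=\lceil\{2\kappa nL(1\pm\epsilon)\}^{1/2}\rceil=o(n)$, relation (A.8) gives
$$\log\rho_k=-\{1\pm\epsilon+o(1)\}L,\qquad\log\sigma_k=-\kappa\{1\pm\epsilon+o(1)\}L .$$
The result follows from (3.1) on letting $\epsilon\to0$.

By passing to subsequences, it remains to treat $u=0$ and $L\le n^{1/3}$. We reduce the sample size to $m=\lceil L^2\rceil$.

*Lower bound.* Let $T$ have maximal bias at most $\beta_n$ and maximal variance $V$. We may assume $V\le e^{2\kappa L}$. Put $q=(1-\epsilon)m/n$, and suppose that $m$ claims from some $F'\in\mathcal F_0$ are given. Mark each of $n$ positions independently with probability $q$. Fill the marked positions with the given claims, and the others with independent draws from a member of $\mathcal F_0$ supported in $(0,\delta)$. Let $T'$ be the value of $T$ at this sample, and set $T'=0$ if more than $m$ positions are marked. The last event has probability at most $e^{-\epsilon^2m/2}$.

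With an unlimited supply of claims from $F'$, the sample would be i.i.d. from a mixture belonging to $\mathcal F_0$. By (2.2), its survival probability is within $a\delta$ of that for claim distribution $F'$ and Poisson mean $qa$. As an estimator of the latter, $T'$ has variance at most $V+4$ and absolute bias at most
$$\beta_n+a\delta+\sqrt{V+4}\;e^{-\epsilon^2m/4}.$$
This is at most $2\beta_n$ when $\delta=\beta_n/(2a)$ and $n$ is large. Since $qa/m\to(1-\epsilon)\kappa$ and $\log m\ll L\ll m$, the case already proved applies. It gives
$$\log(V+4)\ge\{2(1-\epsilon)\kappa-2+o(1)\}L .$$

*Upper bound.* Put $N=\lceil(1+\epsilon)\kappa m\rceil$. Divide an infinite sequence of claims into consecutive blocks whose lengths are independent Poisson variables with mean $a/N$. Let $W_1,W_2,\dots$ be the block sums. They are i.i.d., and by (2.2),
$$\varphi(0,t)=\mathbb E(1-W_1-\dots-W_N)_+=\mathbb Eh_N(W_1,\dots,W_N).$$
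Compute $\hat h_{N,k}$ from the sample $W_1,\dots,W_m$, with $k=\lceil\{2(1+\epsilon)NL\}^{1/2}\rceil=o(m)$. The bounds (A.5) and (A.6) apply with $m$ in place of $n$, since zero observations are allowed when $u=0$.

For $j=m,N$ we have $\log v_k(j)\sim-k^2/j$, and also $\log N=o(L)$. Thus the absolute bias is at most $e^{-\{1+\epsilon+o(1)\}L}$, and
$$|\hat h_{N,k}|\le\exp\big[(1+\epsilon)\{(1+\epsilon)\kappa-1\}L+o(L)\big].$$
The first $m$ blocks contain a Poisson number of claims with mean $\{1+o(1)\}n/(1+\epsilon)$. This number exceeds $n$ with probability exponentially small in $n$, and on that event we replace the estimate by zero. The resulting estimator uses at most $n$ claims, and its maximal bias is at most $\beta_n$ for large $n$.

Letting $\epsilon\to0$ in both bounds completes the proof. □

**Proof of Corollary 1.** For fixed $a$ we have $\rho_k\sim e^{-a}(a/2)^k/k!$. The statements about the bias follow from Proposition 1 and Theorem 1. Since $\sigma_n\ge2^{-n}$, Proposition 2 shows that $\hat\varphi_{n,n}-\hat\varphi_{n,0}$ is uniformly $o(n^{-1})$. It therefore suffices to study the centered version of $\hat\varphi_{n,0}$.

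Each $\hat M_{N,N}$, $N\le n$, is a U-statistic of degree $N$ with kernel in $[0,1]$. By Hoeffding (1948),
$$\hat M_{N,N}-M_{N,N}=\frac Nn\sum_{i=1}^n\psi_N(X_i)+R_{N,n},\qquad\psi_N(x)=\mathbb Eh_N(x,X_2,\dots,X_N)-M_{N,N},$$
where $n\,\mathbb ER_{N,n}^2\le N$, and $n\,\mathbb ER_{N,n}^2\to0$ for each fixed $N$. By Minkowski's inequality and dominated convergence, $\sqrt n(\hat\varphi_{n,0}-\mathbb E\hat\varphi_{n,0})$ differs from $n^{-1/2}\sum_i\psi(X_i)$ by a term tending to zero in $L^2$, where $\psi=\sum_NNp_N\psi_N$.

Since $Np_N=ap_{N-1}$, the function $\psi(x)$ is the centered version of $a\,\mathbb E(1-S_t-x)_+$. In the original units its variance is $\varsigma^2$. The central limit theorem completes the proof. □
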